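# MINIMAX MATCHING AND EMPIRICAL MEASURES UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $n$ points be uniform on the unit square, but only $k$-wise independent. We show that the minimax matching length, and the Prokhorov distance from the empirical to the uniform measure, keep their exact order $n^{-1/2}\log^{3/4}n$ with probability $1-o(1)$ once $k$ exceeds a constant multiple of $\log n$, while $k=\log n/\log\log n$ is not enough. To keep also the probability $1-n^{-\Omega(\log^{1/2}n)}$ of the Leighton–Shor theorem, $k=\Omega(\log^{3/2}n)$ is necessary and sufficient. The worst-case expected orders are found for each fixed $k\ge2$ and, in dimension three or more, for all $2\le k\le\log n$.

## 1. INTRODUCTION

For independent uniform points in the square, Yukich [Yu] deduced from matching theorems the exact rates at which the empirical measure converges in the dual bounded Lipschitz metric $\beta$ and the Prokhorov metric $\rho$. He also noted that upper bounds for $\beta$ extend beyond the i.i.d. case. By a theorem of Bobkov and Ledoux [BL, Theorem 3], pairwise independence already gives $E\beta=O((\log n/n)^{1/2})$. This article asks the corresponding question for $\rho$ and for minimax matching: how much independence does the rate $n^{-1/2}\log^{3/4}n$ need?

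No fixed amount will do. For pairwise independent points the worst expected Prokhorov distance has order $n^{-1/3}$. On the other hand, independence of a suitable logarithmic order gives both the upper and the lower bound (§3), and order $\log^{3/2}n$ is exactly what is needed for the full probability estimate of Leighton and Shor (§4). The upper bounds come from a deterministic theorem (§2), which controls the discrepancy of all unions of grid squares by polynomially many test functions.

**Notation.** $P$ is the uniform measure on $[0,1]^d$, where $d=2$ unless otherwise stated, and $A^r$ is the open $r$-neighborhood of $A$. The letters $c,C$ stand for positive constants, depending at most on $d$, which may differ at each occurrence. The integer $n$ is always sufficiently large.

**Definition 1.1.** Random points $X_1,\dots,X_n$ form a *$k$-sample* if each has law $P$ and any $k$ of them are independent. Put
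$$P_n:=n^{-1}\sum_i\delta_{X_i},\qquad \nu(f):=n^{1/2}\int f\,(dP_n-dP),\qquad \nu(A):=\nu(1_A).$$

**Definition 1.2.** Let $\Delta(r):=\sup_A\,(P_n(A)-P(A^r))$, the supremum being over Borel sets, and put
$$\rho_n:=\inf\{r>0:\Delta(r)\le r\},\qquad L_n:=\inf\{r>0:\Delta(r)=0\}.$$

Thus $\rho_n=\rho(P_n,P)\le L_n$. By Strassen's theorem $L_n$ is the $\infty$-Wasserstein distance from $P_n$ to $P$. When $n$ is a $d$th power, it differs by $O(n^{-1/d})$ from the minimax length for matching the points to the regular grid.

**Definition 1.3.** Let a cube $Q$ be divided into equal cubical cells of side $h$. A *step function* on $Q$ is a function $u$ constant on each cell. Its variation is
$$V_Q(u):=h^{d-1}\sum|u(a)-u(a')|,$$
summed over the pairs of cells of $Q$ with a common face. For the unit cube write $V(u)$.

A polynomial of degree at most $k$ in variables $\nu(f)$ has the same expectation for a $k$-sample as for independent points. So, writing $\|Z\|_{(k)}:=(E|Z|^k)^{1/k}$, Bernstein's inequality gives, for even $k$ and every $k$-sample,
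$$\|\nu(f)\|_{(k)}\le C\big(k^{1/2}\|f\|_2+kn^{-1/2}\|f\|_\infty\big).\tag{1.1}$$
For a step function $\|f\|_\infty\le h^{-d/2}\|f\|_2$, and hence
$$\|\nu(f)\|_{(k)}\le Ck^{1/2}\|f\|_2\qquad\text{if }nh^d\ge k.\tag{1.2}$$

## 2. DISCREPANCY AND SMALL FAMILIES OF TEST FUNCTIONS

Leighton and Shor [LS] bound the minimax length by comparing the discrepancy of a region with its perimeter. Their proof, Talagrand's proof by chaining [Ta, §4.7], and the multiscale arguments for Gaussian noise in [DW] and [OPW] treat a whole boundary at once. At fine scales the number of boundaries is exponential in a power of $n$, whereas $k$ moments pay for a union bound over only $e^{O(k)}$ events. The next theorem removes this obstacle.

**Theorem 2.1.** *Let a square $Q$ be divided into $4^J$ cells and let $k\ge J\ge1$. There is a family $\mathcal F$ of at most $e^{Ck}$ step functions on $Q$, each with $\|g\|_2\le1$, such that every step function $u$ with $\int u=0$ can be written as*
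$$u=\sum_{g\in\mathcal F}c_g\,g,\qquad \sum_g|c_g|\le C\big(1+J^{3/4}k^{-1/2}\big)V_Q(u).\tag{2.1}$$

For $k=J$ the size of $\mathcal F$ is polynomial in the number of cells and the factor in (2.1) is $J^{1/4}$; expanding in the Haar basis gives $J$. The factor has the best possible order for every $k\ge J$, as shown at the end of §3.

Approximating a curve by polygons whose squared deflections are summable is the method of [LS]. The new step is to cut each approximation into runs that can be described with $O(k)$ bits. To keep the pieces of a run from piling up, curves are first cut along short chords, an elementary relative of a decomposition of Jones [Jo].

*Proof.* In the plane $V_Q$ and the $L^2$ norm scale alike, so let $Q=[0,N]^2$ with $N=2^J$. Put $\Gamma:=1+J^{3/4}k^{-1/2}$. A *loop* is a closed nearest-neighbor path $\gamma(0),\dots,\gamma(p)=\gamma(0)$ in $Q\cap\mathbf Z^2$. We shall construct a family $\mathcal F_0\subset L^2(\mathbf R^2)$ of at most $e^{Ck}$ functions with the following property:

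(2.2) The winding number function of a loop of length $p$ is a sum of members $f$ of $\mathcal F_0$ with $\sum\|f\|_2\le C\Gamma p$.

To see that this suffices, let $A$ be a union of at most half of the cells. Call a row or column *mixed* if it meets both $A$ and $Q\setminus A$. There are at most $V_Q(1_A)$ mixed rows and columns altogether. At most $N/2$ columns lie inside $A$, and if one does, then at least $N/2$ rows are mixed. So at most $V_Q(1_A)$ columns meet $A$, and likewise for rows. The whole boundary of $A$ therefore has length at most $5V_Q(1_A)$. It splits into loops whose winding numbers add up to $1_A$.

Let $\Pi$ be the orthogonal projection onto the step functions on $Q$ with integral zero, and let $\mathcal F:=\{\Pi f/\|f\|_2:0\ne f\in\mathcal F_0\}$. By (2.2), (2.1) holds for $\Pi1_A$, and so for $\Pi1_{Q\setminus A}=-\Pi1_A$. The general case follows from
$$u=\int\Pi1_{\{u>t\}}\,dt,\qquad V_Q(u)=\int V_Q(1_{\{u>t\}})\,dt.$$

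Two lemmas are needed for (2.2). Call a list of lattice points $(x_a)$ *spread* if $\|x_a-x_b\|_1\ge|a-b|/2$ for all $a,b$. Call a loop *tame* if $\gamma(0),\dots,\gamma(p-1)$ is a concatenation of at most two spread lists.

**Lemma 2.2.** *The winding number function of a loop of length $p$ is the sum of those of tame loops of total length at most $3p$.*

*Proof.* Use induction on $p$. Choose $a<b$ with $\|\gamma(b)-\gamma(a)\|_1\le(b-a)/2$ and with $l:=b-a$ minimal; the pair $0,p$ is a candidate. Join $\gamma(a)$ to $\gamma(b)$ by a shortest lattice path. The arc $\gamma(a),\dots,\gamma(b)$, closed by this path, is a tame loop of length at most $3l/2$. Replacing the arc by the path leaves a loop of length at most $p-l/2$. The winding numbers add, and $3l/2+3(p-l/2)=3p$. Q.E.D.

Run a loop at unit speed on $[0,p]$, put $\gamma(t):=\gamma(0)$ elsewhere, and define, for $i\ge0$ and $a\in\mathbf Z$,
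$$\delta_i(a):=2^{-i}\big|\gamma((a+1)2^i)-2\gamma(a2^i)+\gamma((a-1)2^i)\big|\le2.$$

**Lemma 2.3.** $\sum_{i\ge0}2^i\sum_a\delta_i(a)^2\le Cp$.

*Proof.* Let $v_i$ be obtained by averaging $\gamma'$ over the dyadic intervals of length $2^i$; it vanishes when $2^i\ge p$. The differences $e_j:=v_j-v_{j+1}$ are orthogonal, so $\sum_j\|e_j\|_2^2\le p$. The jumps of $e_j$ have $\ell^2$ norm at most $2^{1-j/2}\|e_j\|_2$. Since $\delta_i(a)$ is the size of the jump of $v_i=\sum_{j\ge i}e_j$ at $a2^i$,
$$\Big(2^i\sum_a\delta_i(a)^2\Big)^{1/2}\le2\sum_{j\ge i}2^{(i-j)/2}\|e_j\|_2.$$
Apply Young's convolution inequality. Q.E.D.

By Lemma 2.2 it remains to prove (2.2) for a tame loop $\gamma$. A spread list in $Q$ has at most $4N+1$ terms, so the least $s$ with $2^s\ge p$ is at most $J+4$. Let $W$ be the power of two in $[J^{1/2},2J^{1/2})$, let $\eta_i:=2^i/W$, and round coordinatewise:
$$z_i(a):=\gamma(0)+\eta_i\big\lfloor(\gamma(a2^i)-\gamma(0))/\eta_i\big\rfloor.$$
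The closed polygon with vertices $z_i(a)$, $a\in\mathbf Z$, is $\gamma$ for $i=0$ and a single point for $i=s$. For $i<s$ and $0\le b<p2^{-i-1}$, let $f_{i,b}$ be the winding number function of the pentagon
$$z_{i+1}(b),\quad z_i(2b),\quad z_i(2b+1),\quad z_i(2b+2),\quad z_{i+1}(b+1).$$
The added sides cancel in pairs, so $\sum_{i,b}f_{i,b}$ is the winding number function of $\gamma$. Give this pentagon the weight
$$w_{i,b}:=1+W\big(\delta_i(2b)+\delta_i(2b+1)\big)\le5W\le10k.$$

Its vertices, and hence the support of $f_{i,b}$, lie within $3\cdot2^iw_{i,b}/W$ of the segment from $\gamma(b2^{i+1})$ to $\gamma((b+1)2^{i+1})$. Also $|f_{i,b}|\le2$. Thus $\|f_{i,b}\|_2^2\le C4^iw_{i,b}/W$, and the support lies within $17\cdot2^i$ of $\gamma(b2^{i+1})$. Because $\gamma$ is tame, for fixed $i$ no point belongs to more than $C$ supports. Consequently, for any set $B$ of indices $b$,
$$f_{i,B}:=\sum_{b\in B}f_{i,b}\quad\text{satisfies}\quad\|f_{i,B}\|_2^2\le C4^iW^{-1}\sum_{b\in B}w_{i,b}.\tag{2.3}$$

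Put $D_i:=\sum_bw_{i,b}$. There are at most $p2^{-i}$ indices $b$, so $D_i\le5Wp2^{-i}$. By Cauchy–Schwarz and Lemma 2.3,
$$\sum_{i<s}2^iD_i\le sp+W(2sp)^{1/2}(Cp)^{1/2}\le CJp.\tag{2.4}$$
For each $i$, divide the indices into runs $B$ of consecutive integers, each of total weight at most $11k$ and all but the last of weight at least $k$. There are at most $1+D_i/k$ runs. By (2.3) and Cauchy–Schwarz,
$$\sum_B\|f_{i,B}\|_2\le C2^iW^{-1/2}\big(D_i(1+D_i/k)\big)^{1/2}\le C(2^ip)^{1/2}+C(Wk)^{-1/2}2^iD_i.$$
By (2.4) the sum over $i<s$ is at most $C\Gamma p$.

Let $\mathcal F_0$ consist of all the functions $f_{i,B}$ obtained in this way from all tame loops. It remains to count them. Given $i$ and $\gamma(0)$, the point $z_{i+1}(b)$ is determined by $z_i(2b)$. Hence, if $B=\{b_0,\dots,b_1\}$, then $f_{i,B}$ is determined by $i$, $\gamma(0)$, $z_i(2b_0)$, $z_i(2b_0+1)$ and the integer vectors
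$$m_a:=\big(z_i(a+1)-2z_i(a)+z_i(a-1)\big)/\eta_i,\qquad 2b_0<a\le2b_1+1.$$
The first four items have at most $e^{CJ}$ values, since all points lie in $W^{-1}\mathbf Z^2$ within $CN$ of the origin. Next, $\|m_a\|_1\le2W\delta_i(a)+4$, so $\sum_a(1+\|m_a\|_1)\le110k$. As $\sum_{m\in\mathbf Z^2}5^{-1-\|m\|_1}<1/2$, at most $2\cdot5^{110k}$ finite sequences satisfy this inequality. Therefore $\operatorname{card}\mathcal F_0\le e^{Ck}$. Q.E.D.

## 3. THE PROKHOROV METRIC UNDER LOGARITHMIC INDEPENDENCE

For independent points, Leighton and Shor [LS] proved that $n^{1/2}L_n$ has order $\log^{3/4}n$ with probability $1-n^{-\Omega(\log^{1/2}n)}$. Yukich [Yu, Theorem 3.1] showed that $n^{1/2}\rho_n$ has the same order with probability $1-o(1)$. Recently Cheng, Otto, Palmieri and Wachtel [COPW], building on [COP], proved that $n^{1/2}EL_n/\log^{3/4}n$ converges. All of these results assume full independence.

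**Theorem 3.1.** *There are constants $K,c,C$ such that, if $K\log n\le k\le\log^{3/2}n$, then every $k$-sample in the unit square satisfies*
$$c\log^{3/4}n\le n^{1/2}\rho_n\le n^{1/2}L_n\le C\log^{3/4}n\tag{3.1}$$
*with probability at least $1-e^{-ck}$.*

The top of this range contains the theorems of [LS] and [Yu] just quoted. The bottom shows that (3.1) holds for the usual construction of $k$-wise independent points from $O(\log^2n)$ random bits. Indeed, identify the cells of a dyadic grid of side about $1/n$ with the elements of a finite field, and take the cell centers given by $n$ values of a random polynomial of degree less than $k$. These points lie within $O(1/n)$ of a $k$-sample.

*Proof.* We may assume that $k$ is even. The upper bound uses the standard passage from discrepancy to matching, stated here for every $d\ge2$.

**Lemma 3.2.** *Divide $[0,1]^d$ into cells of side $h$. If $P_n(A)-P(A)\le hV(1_A)/(2d)+\delta$ for every union $A$ of cells, then $\Delta((d+1)h)\le\delta$.*

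*Proof.* Given a Borel set $B$, let $A$ be the union of the cells that meet it. Form $A^+$ by adding the cells which share a face with $A$. Each added cell accounts for at most $2d$ faces, so $P(A^+)\ge P(A)+hV(1_A)/(2d)$. Hence $P_n(B)\le P(A^+)+\delta$, and $A^+\subset B^{(d+1)h}$. Q.E.D.

Choose $h=2^{-J}$ with $C_1\le hn^{1/2}/\log^{3/4}n<2C_1$, where $C_1\ge1$. Then $J\le\log n\le k\le nh^2$. Let $\mathcal F$ be given by Theorem 2.1. By (1.2), Markov's inequality and a union bound, $\max_{\mathcal F}|\nu(g)|\le Ck^{1/2}$ with probability at least $1-e^{-k}$. Since $\nu$ vanishes on constants, on this event every union $A$ of cells satisfies
$$\nu(A)\le C(k^{1/2}+J^{3/4})V(1_A)\le C_2\log^{3/4}n\;V(1_A),$$
with $C_2$ independent of $C_1$. If $C_1\ge4C_2$, Lemma 3.2 gives $L_n\le3h$. This is the upper bound.

For the lower bound we adapt Shor's construction of a curve that bends toward excess points [Sh]; see also [Yu, Lemma 3.2]. The greedy choices in that construction are discontinuous functions of the whole sample. We replace them by random choices with trigonometric probabilities, whose averages are nearly determined by $k$ moments. Taylor expansion is used for a similar purpose in [KNW].

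**Lemma 3.3.** *For $K$ large, under the hypotheses of Theorem 3.1, with probability at least $1-e^{-ck}$ there is a region $A\subset[0,1]^2$, bounded by one closed curve of length at most $4$, with $\nu(A)\ge c\log^{3/4}n$.*

*Proof.* Now put
$$J:=\lfloor(\log n)/60\rfloor,\qquad\theta:=J^{-1/2},\qquad l:=1/\lceil n^{1/4}\rceil,\qquad p:=\lfloor\kappa k/\log n\rfloor,$$
where $\kappa$ is a small constant fixed below. Note that $16^J\le n^{1/20}$. Take $K$ so large that $p\ge6$. Choose $p$ nonoverlapping strips $[0,1]\times[y-2l,y+2l]$ in the square, and for the moment consider one of them.

*The regions.* Divide $[0,1]$ into intervals of length $l$, which form generation $0$. Divide repeatedly into eight equal parts to obtain generations $1,\dots,J-1$. For each interval $I$ let $\tau_I$ be the symmetric tent on $I$ of height $\theta|I|$. For signs $\sigma=(\sigma_I)$ let $A_\sigma$ be the part of the strip below the graph of
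$$\varphi_\sigma:=y+\sum_I\sigma_I\tau_I.$$
This graph stays in the strip. The derivatives $\tau_I'$ are orthogonal, so $\int(\varphi_\sigma')^2=4\theta^2J=4$. The boundary of $A_\sigma$ therefore has length at most $\sqrt5+1+8l\le4$.

On $I$, the function $\varphi_I:=y+\sum_{I'\supsetneq I}\sigma_{I'}\tau_{I'}$ is affine. Let $T_I$ be the triangle between the graphs of $\varphi_I$ and $\varphi_I+\sigma_I\tau_I$. Let $R_I$ be the set of points over the middle half of $I$ within vertical distance $\theta|I|/4$ of the graph of $\varphi_I$. Then $P(R_I)=\theta|I|^2/4$, and exactly half of $R_I$ lies in $T_I$. With $H$ the lower half of the strip,
$$1_{A_\sigma}=1_H+\sum_I\sigma_I1_{T_I}\quad\text{a.e.}$$
If $I\subsetneq I'$, then $R_I\cup T_I$ lies within vertical distance $\theta|I'|/7$ of the graph of $\varphi_{I'}+\sigma_{I'}\tau_{I'}$. The set $R_{I'}$ is at vertical distance at least $\theta|I'|/4$ from that graph. Thus
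$$(R_I\cup T_I)\cap R_{I'}=\emptyset\qquad(I\subsetneq I').\tag{3.2}$$

Put $u_I:=P(R_I)^{-1/2}1_{R_I}$, so that $\|u_I\|_\infty\le n^{1/3}$. Given the points, draw the signs generation by generation, taking $\sigma_I=\pm1$ with conditional probability $(1\pm\sin\nu(u_I))/2$. The average of $\nu(A_\sigma)$ over these signs is
$$S=\nu(H)+\sum_I\ \sum_{(\sigma_{I'}:\,I'\supseteq I)}\sigma_I\,\nu(T_I)\prod_{I'\supseteq I}\frac{1+\sigma_{I'}\sin\nu(u_{I'})}2.\tag{3.3}$$
Some $\sigma$ has $\nu(A_\sigma)\ge S$. It is therefore enough to show that $S$ is large in at least one strip.

*Poisson points.* First replace the sample by a Poisson process of intensity $n$, with $\nu(f):=n^{-1/2}(\sum_if(X_i)-n\int f\,dP)$. In each term of (3.3), by (3.2), the factors belonging to the intervals $I'\supsetneq I$ are independent of one another and of the rest of the term. Since $E\sin\nu(u_{I'})$ depends only on $|I'|$, the products of their expectations add up to one over the signs $\sigma_{I'}$. For either value of $\sigma_I$, the rest of the term has expectation
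$$\tfrac12E[\nu(T_I)\sin\nu(u_I)]=\tfrac14P(R_I)^{1/2}E[Z\sin Z],$$
where $Z$ is a standardized Poisson variable with parameter $nP(R_I)\ge n^{1/3}$. By the central limit theorem $E[Z\sin Z]\to e^{-1/2}>1/2$. Summing over $I$, we find that $m:=ES$ satisfies
$$J^{3/4}/8\le m\le J.$$

The parts of $S$ lying over different intervals of generation $0$ are independent. Each has $L^2$ norm at most $2l+\sum_{j<J}8^j2^{j+1}8^{-j}l\le C2^Jl$. Hence $\operatorname{Var}S\le C4^Jl\le n^{-1/5}$. Let $S_1,\dots,S_p$ be the values of $S$ in the $p$ strips and put
$$F:=\prod_{s=1}^p(S_s-m)^2.$$
For Poisson points $EF\le n^{-p/5}$. The process has exactly $n$ points with probability at least $1/(en^{1/2})$. So for $n$ independent points
$$EF\le en^{1/2-p/5}\le n^{-p/10}.\tag{3.4}$$

*Passage to a $k$-sample.* Write the sines in (3.3) as exponentials. Then $S-m$ is a linear combination of a constant and of terms $\nu(f)e^{i\nu(g)}$, with coefficients of total modulus at most $n$. Here $f$ is an indicator, and $g$ is a combination, with coefficients $0,\pm1$, of at most $J$ functions $u_{I'}$ with disjoint supports. It follows that $F$ is a combination, with coefficients of total modulus at most $n^{2p}$, of terms
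$$\nu(f_1)\cdots\nu(f_q)\,e^{i\nu(g)},\qquad q\le2p\le k/2,\quad\|g\|_2^2\le4Jp,\quad\|g\|_\infty\le2n^{1/3}.$$
By (1.1), $\|\nu(f_j)\|_{(k)}\le n$ and $\|\nu(g)\|_{(k)}\le C(kJp)^{1/2}$.

Replace each exponential by its Taylor polynomial of degree $k/2-1$, with error at most $|\nu(g)|^{k/2}/(k/2)!$. The result is a polynomial of degree at most $k$, whose expectation is the same for all $k$-samples. By Hölder's inequality, the values of $EF$ for our sample and for independent points differ by at most
$$2n^{4p}\,\frac{(C(kJp)^{1/2})^{k/2}}{(k/2)!}\le2e^{4\kappa k}(C\kappa)^{k/4}.$$
Fix $\kappa$ so small that this is at most $e^{-k}$. With (3.4), we get $EF\le e^{-ck}$ for every $k$-sample. Since $m\ge2$, the event that all $S_s\le m/2$ implies $F\ge1$. It thus has probability at most $e^{-ck}$. Q.E.D.

To finish the proof of Theorem 3.1, let $A$ be as in Lemma 3.3. For $r\le1$,
$$P(A^r)\le P(A)+8r+\pi r^2\le P(A)+12r.$$
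Thus $n^{-1/2}\nu(A)\le\Delta(r)+12r$. Letting $r$ decrease to $\rho_n$ gives $13\,n^{1/2}\rho_n\ge\nu(A)$, an inequality which is trivial if $\rho_n=1$. Q.E.D.

The proof of the upper bound also shows that Theorem 2.1 cannot be improved. Suppose that (2.1) holds for some family of size $e^{Ck}$, with a number $\Gamma$ in place of $C(1+J^{3/4}k^{-1/2})$. Testing on a single cell gives $\Gamma\ge c$. For $n=\lceil C4^J\Gamma^2k\rceil$ independent points, the argument above gives $L_n\le3\cdot2^{-J}$ with probability at least $1-e^{-k}$. The lower bound in (3.1) then forces $\Gamma k^{1/2}\ge cJ^{3/4}$.

## 4. THE INDEPENDENCE REQUIRED AND THE WORST-CASE RATES

Questions of this kind are familiar in the analysis of hashing, where Pătraşcu and Thorup [PT] found the independence required by linear probing. For matching, the Leighton–Shor theorem in its full strength has the following threshold.

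**Theorem 4.1.** *For a sequence of positive integers $k=k(n)$ the following are equivalent.*

(i) *There are $c,C$ such that, for large $n$, every $k$-sample in the unit square satisfies (3.1) with probability at least $1-n^{-c\log^{1/2}n}$.*

(ii) $\liminf k/\log^{3/2}n>0$.

With less than logarithmic independence the rates themselves can change.

**Theorem 4.2.** *Let $k$ be even, $2\le k\le\log n$. With the suprema taken over all $k$-samples in the unit square, or over all $(k+1)$-samples,*
$$ck^{1/2}n^{-k/(2k+2)}\le\sup E\rho_n\le Ck^{3/4}n^{-k/(2k+2)},$$
$$ck^{1/2}n^{-k/(2k+4)}\le\sup EL_n\le Ck^{3/4}n^{-k/(2k+4)}.$$
*Each lower bound is attained with probability at least $1/2$ by some $(k+1)$-sample.*

For fixed $k$ these are exact orders, with no logarithmic factor. In particular $\rho_n$ and $L_n$, which are comparable for independent points, now have different worst cases: $n^{-1/3}$ and $n^{-1/4}$ under pairwise independence.

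The examples for both theorems use the following lemma. Estimates of this type are known [BGP], [PYY]; a short proof is included.

**Lemma 4.3.** *For $1\le k\le m$ there are $m$ uniform, $k$-wise independent signs which are all equal with probability at least $q:=(k/(e^3m))^{k/2}$. If $k$ is even, they can be taken $(k+1)$-wise independent.*

*Proof.* A polynomial $\psi$ of degree at most $k$ on $\{\pm1\}^m$ satisfies $\|\psi\|_2\le e^k\|\psi\|_1$ for the uniform measure [OD, Theorem 9.22]. It has at most $(em/k)^k$ Fourier coefficients. So if $\psi\ge0$, then
$$\psi(1,\dots,1)\le(em/k)^{k/2}\|\psi\|_2\le q^{-1}E\psi.$$
The functional $\psi\mapsto E\psi-q\psi(1,\dots,1)$ is thus positive on a space containing the constants. By the M. Riesz extension theorem it is given by a nonnegative measure. Adding mass $q$ at $(1,\dots,1)$ gives the required law. Finally, multiplying all the signs by one further independent sign makes every odd moment vanish. Q.E.D.

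The following construction works for every $d\ge2$. Let $1/h$ be an even integer, put $m:=\max(k,\lceil4nh^d\rceil)$, and let $q$ be as in Lemma 4.3. Pair the cells of side $h$ into $h^{-d}/2$ dominoes and draw $n$ independent uniform points. Let each point keep its domino and its position relative to its cell, but choose anew, by a sign, which of the two cells it occupies. Use the signs of Lemma 4.3 in dominoes with at most $m$ points, and independent signs in the others. Treat different dominoes independently. The result is a $k$-sample, and a $(k+1)$-sample if $k$ is even.

At least half of the dominoes hold at most $m$ points. Hence the number $Z$ of empty cells stochastically dominates a binomial variable with parameters $\lceil h^{-d}/4\rceil$ and $q$. The $h/4$-neighborhood of the sample misses the central cube of side $h/2$ in each empty cell, so $\Delta(h/4)\ge Z(h/2)^d$. This gives
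$$\Pr\{L_n\ge h/4\}\ge q,\tag{4.1}$$
$$\Pr\{L_n\ge h/4\}\ge1/2\quad\text{if }q\ge4h^d,\tag{4.2}$$
$$\Pr\{\rho_n\ge h/4\}\ge1/2\quad\text{if }q\ge2^{d+3}h.\tag{4.3}$$
For (4.3), note that the binomial mean is at least $8$. By Chebyshev's inequality $Z\ge qh^{-d}/8$ with probability at least $1/2$, and then $\Delta(h/4)\ge h$.

*Proof of Theorem 4.1.* Theorem 3.1, applied with $\min(k,\lfloor\log^{3/2}n\rfloor)$, shows that (ii) implies (i). Assume (i), and consider those $n$ for which $\varepsilon:=k/\log^{3/2}n\le1$. Choose $h$ with $4C<hn^{1/2}/\log^{3/4}n\le10C$. Then $e^3m\le C'\log^{3/2}n$, with $C'$ depending only on $C$. By (4.1), (3.1) fails with probability at least
$$\exp\big(-\tfrac12\varepsilon\log(C'/\varepsilon)\log^{3/2}n\big).$$
Thus $\varepsilon\log(C'/\varepsilon)\ge2c$, which keeps $\varepsilon$ away from zero. Q.E.D.

*Proof of Theorem 4.2.* The lower bounds are proved for all $d\ge2$. Put
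$$x_1:=(k/n)^{k/(dk+2)},\qquad x_2:=(k/n)^{k/(dk+2d)}.\tag{4.4}$$
We show that each of $\rho_n\ge cx_1$ and $L_n\ge cx_2$ can hold with probability at least $1/2$. For $d=2$ this is the assertion, since $k^{1/k}$ is bounded.

If $k>(\log n)/(3d+3)$, both $x_j$ are $O((\log n/n)^{1/d})$. Independent points then serve, by Theorem 3.1 for $d=2$, and by Massart's bound $\liminf(n/\log n)^{1/d}\rho_n\ge c$ a.s. [Ma] for $d\ge3$.

Otherwise take $h\in[\varepsilon x_j/2,\varepsilon x_j]$, with $\varepsilon=\varepsilon(d)$ small. If $m>k$, then $m\le8nh^d$, and so $q\ge(k/(nx_j^d))^{k/2}$. The right side equals $x_1$ for $j=1$ and $x_2^d$ for $j=2$. If $m=k$, then $q=e^{-3k/2}\ge n^{-1/(2d+2)}$. This again exceeds both $x_1\le(k/n)^{1/(d+1)}$ and $x_2^d\le(k/n)^{1/2}$. In either case (4.3) applies for $j=1$ and (4.2) for $j=2$.

For the upper bounds, Theorem 2.1 is applied to $k$ dyadic scales at a time.

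**Lemma 4.4.** *Let $k$ be even, $r>0$ and $\lambda:=rn^{1/2}k^{-3/4}$. Every $k$-sample in the unit square satisfies*
$$E\Delta(r)\le(C/\lambda)^k,\qquad\Pr\{\Delta(r)>0\}\le r^{-2}(C/\lambda)^k.$$

*Proof.* The claims are trivial unless $r\le2$ and $\lambda\ge6$. Choose $h=2^{-M}$ in $(r/6,r/3]$; then $nh^2\ge k$. For $b\ge0$ put $h_b:=\min(2^{bk}h,1)$. When $h_b<1$, a *square of stage $b$* means a dyadic square of side $h_{b+1}$, divided into cells of side $h_b$.

Let $A$ be a union of cells of side $h$, and let $u_b$ be obtained by averaging $1_A$ over the dyadic squares of side $h_b$. Then
$$V(u_b)\le2V(1_A).$$
Indeed, the difference of the averages on two adjacent squares is at most the mean variation of $1_A$ along the parallel segments crossing both, and each jump is counted at most twice. For $Q$ of stage $b$ put $u_Q:=(u_b-u_{b+1})1_Q$. Then $\int u_Q=0$, $|u_Q|\le1$, and $\nu(A)=\sum_Q\nu(u_Q)$, summed over all stages.

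Let $\mathcal F_Q$ be the family of Theorem 2.1, for which $J\le k$. There are two bounds:
$$|\nu(u_Q)|\le N_QV_Q(u_b),\qquad N_Q:=Ck^{1/4}\max_{g\in\mathcal F_Q}|\nu(g)|,$$
$$|\nu(u_Q)|\le M_Q:=\sum_{\text{cells }a\text{ of }Q}|\nu(a)|.$$
Neither $N_Q$ nor $M_Q$ depends on $A$. By (1.2) and $(\operatorname{card}\mathcal F_Q)^{1/k}\le C$,
$$\|N_Q\|_{(k)}\le Ck^{3/4},\qquad\|M_Q\|_{(k)}\le Ck^{1/2}P(Q)/h_b.$$

Call $Q$ *bad* if $N_Q>(3/4)^bhn^{1/2}/32$. This has probability at most $(C(4/3)^b/\lambda)^k$. The squares that are not bad contribute at most $hn^{1/2}V(1_A)/4$ to $\nu(A)$. By Lemma 3.2,
$$\Delta(r)\le n^{-1/2}\sum_{Q\text{ bad}}M_Q.$$
Stage $b$ has at most $4^{-bk}h^{-2}$ squares, so a union bound proves the second claim. By Hölder's inequality,
$$E\Delta(r)\le\sum_b\frac{Ck^{1/2}}{2^{bk}hn^{1/2}}\big(C(4/3)^b/\lambda\big)^{k-1}\le(C/\lambda)^k.\qquad\text{Q.E.D.}$$

Since $\Delta$ is nonincreasing, $\rho_n\le r+\Delta(r)$ for every $r$. Taking $r=Ck^{3/4}n^{-k/(2k+2)}$ in Lemma 4.4 bounds $E\rho_n$ as required. The lemma also gives
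$$\Pr\{L_n>tCk^{3/4}n^{-k/(2k+4)}\}\le t^{-k-2}\qquad(t\ge1),$$
and integration over $t$ completes the proof of Theorem 4.2. Q.E.D.

For $k\sim\log n/\log\log n$, Theorem 4.2 yields samples with $n^{1/2}\rho_n\ge(\log n)^{1-o(1)}$ with probability at least $1/2$. So the least $k$ that guarantees (3.1) with probability merely $1-o(1)$ lies between $\log n/\log\log n$ and $K\log n$. Its exact order is not determined here, nor is the correct power of $k$ in Theorem 4.2.

All the upper bounds use the sample only through (1.1). They therefore remain true for $k$-wise independent points with different laws, provided that the average of these laws is $P$.

**Higher dimensions.** For independent points and $d\ge3$, both $\rho_n$ and $L_n$ have order $(\log n/n)^{1/d}$ [Ma], [SY]. Here the dependence on $k$ can be found exactly.

**Theorem 4.5.** *Let $d\ge3$, let $k$ be even with $2\le k\le\log n$, and let $x_1,x_2$ be as in (4.4). With the suprema taken over all $k$-samples in $[0,1]^d$, or over all $(k+1)$-samples,*
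$$cx_1\le\sup E\rho_n\le Cx_1,\qquad cx_2\le\sup EL_n\le Cx_2.$$

*Proof.* The lower bounds were proved above. For the upper bounds, repeat the proof of Lemma 4.4 with $\lambda:=(nr^d/k)^{1/2}$, assuming as we may that $r\le d$ and that $\lambda$ is large. Take $h$ dyadic in $(r/(2d+2),r/(d+1)]$ and $h_b:=2^bh$.

A cube $Q$ of stage $b$ now has $2^d$ cells, so $\|u_Q\|_\infty\le h_b^{1-d}V_Q(u_b)$. We may therefore take $N_Q:=h_b^{1-d}M_Q$. By (1.2), $\|M_Q\|_{(k)}\le Ck^{1/2}h_b^{d/2}$. Call $Q$ bad if $N_Q>(3/4)^bhn^{1/2}/(16d)$. As $d\ge3$, this has probability at most $(C\alpha^b/\lambda)^k$, where $\alpha:=2^{3/2}/3<1$.

Each stage has at most $h^{-d}$ cubes, and over each stage $n^{-1/2}\sum_Q\|M_Q\|_{(k)}\le C/\lambda$. Lemma 3.2, Hölder's inequality and a union bound give
$$E\Delta(r)\le(C/\lambda)^k,\qquad\Pr\{\Delta(r)>0\}\le r^{-d}(C/\lambda)^k.$$
The first inequality, with $r=Cx_1$, gives $E\rho_n\le Cx_1$. The second gives $\Pr\{L_n>tCx_2\}\le t^{-d(k+2)/2}$ for $t\ge1$, and so $EL_n\le Cx_2$. Q.E.D.

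In particular, for $d\ge3$, either expectation is $O((\log n/n)^{1/d})$ uniformly over all $k$-samples if and only if $k=\Omega(\log n)$.
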